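# Gerrymandering Privacy-Conscious Information Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** RIPOSTE is an $\varepsilon$-differentially private reposting algorithm, designed so that an item spreads when its popularity exceeds a threshold $p^*$. Its analysis assumes independent opinions. We ask how far the threshold can move when an adversary who knows the network chooses which users like the item. We study the degree-based version of the algorithm, in which a supporter reposts at rate $\lambda>1$, on strongly connected networks of minimum out-degree at least $\lambda+1$. Sources are random, and users are weighted by the stationary distribution of the random walk. The answer is governed by the curve $p^*(x)=p^*(1-\lambda x)/(1-x)$. If the spectral gap is $1-\rho$, an item of popularity below $p^*(\rho)$ dies out, wherever its supporters are. On undirected networks whose small sets are sufficiently sparse, an item of constant popularity above $p^*(\theta)$ spreads, where $\theta$ is the correlation of opinions across an edge. We prove a similar bound for directed expanders, and give networks on which the curve is the exact threshold. On sparse undirected networks, placement can therefore move the threshold by only $O(\varepsilon/(1-\rho))$. This protection is lost when RIPOSTE counts uninformed followers exactly.

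## 1 Introduction

A user who reposts a sensitive item discloses her opinion of it. To remove this obstacle to dissemination, Giakkoupis, Guerraoui, Jégou, Kermarrec and Mittal [8] introduced RIPOSTE. In its degree-based version, DB-RIPOSTE, a user with $d$ followers reposts with probability $\lambda/d$ if she likes the item and $\delta/d$ otherwise, where $0<\delta<1<\lambda$. The decision is $\varepsilon$-differentially private for $\varepsilon=\ln(\lambda/\delta)$, yet the cascade acts as a vote. Suppose each user likes the item independently with probability $p$. If $p$ is below $p^*=(1-\delta)/(\lambda-\delta)$, the item dies out on every graph. If $p$ is above $p^*$, it spreads on a family of random graphs.

Opinions on sensitive matters, however, are rarely independent of position. A small group of supporters who follow each other may sustain a cascade, while a larger group surrounded by opponents may fail to. The authors of [8] simulate one non-uniform model, but their dissemination theorems do not cover such effects. We therefore ask whether the vote can be *gerrymandered*. With how few supporters can a well-chosen placement make an item spread, and with how many can it make the item die?

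**Our Contribution: The Threshold under Arbitrary Placements.** We allow any set of supporters in a strongly connected network where everyone has at least $\lambda+\delta$ followers. The popularity $p$ is the weight of this set under the stationary distribution of the random walk, and the sources are drawn from the same distribution. In a regular network, $p$ is the fraction of supporters. Let

$$p^*(x):=p^*\cdot\frac{1-\lambda x}{1-x}.$$

We prove the following for DB-RIPOSTE.

1. If the spectral gap is $1-\rho$ and $p<p^*(\rho)$, the expected audience is within a constant factor of the number of sources (Theorem 3).
2. Suppose the network is undirected, and sets of up to $K$ users keep a sufficiently small share of their links inside. If $p$ exceeds both $0$ and $p^*(\theta)$ by a constant, where $\theta\ge-1$ is the correlation of opinions across an edge, then with enough sources the item is likely to reach more than $K$ users. For directed networks with second singular value $\nu$ bounded away from $1/\lambda$ from below, the same holds with $p^*(-\nu)$ in place of $p^*(\theta)$ (Theorem 5).
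3. There are networks and placements whose threshold is exactly $p^*(x)$. In particular, $p^*(\rho)$ cannot be improved, and when $\lambda\rho\ge1$ an arbitrarily small constant fraction of supporters can suffice (Theorem 11).

As $\varepsilon\to0$ with $p^*$ fixed, $\lambda$ tends to $1$ and the curve flattens. Thus *stronger privacy makes the cascade harder to gerrymander*. Take, for example, sufficiently sparse undirected networks with $\rho\le1/3$. For the values $\lambda=3$ and $\delta=0.75$ suggested in [8], we have $p^*=1/9$, and the true threshold can be as low as $0$ or as high as $1/7$. For $\lambda=1.08$ and $\delta=0.99$, which give the same $p^*$, it always lies between $0.106$ and $0.116$. The price is that our guarantees then need more sources and a sparser network.

The version of RIPOSTE that divides by the exact number of *uninformed* followers does not enjoy this protection. On networks with $\rho\le2/3$, its threshold can be lowered by an amount independent of $\varepsilon$ (Theorem 12). We also give a variant for irregular undirected networks in which all users count equally (Theorem 10).

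**Related Work.** DB-RIPOSTE is a site percolation process. For a single retention probability, site percolation on expanders was analysed by Krivelevich [11], and recently by Diskin, Krivelevich and Markbreit [4], who use a small-set condition like ours and determine the component structure. For bond percolation on arbitrary graphs, Christoph, Morawski and Wigderson [3] find a component of the order of the spectral radius once the retention probability exceeds its inverse. Vertices of several types are treated by Bollobás, Janson and Riordan [2], but there the edges are drawn at random given the types. In our setting the graph is fixed first, and an adversary then assigns the probabilities.

Bounding an epidemic by counting walks is standard [5]. The matrix that arises here also appears in Chernoff bounds for Markov chains [9]. León and Perron [12] showed that two-state chains are extremal for its top eigenvalue; see [6] for non-reversible chains. The eigenvalue estimate inside Theorem 3 is in essence theirs. We give a direct proof that also bounds the audience.

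Exploring a cluster with weights and an exponential supermartingale, as in Lemma 8, is likewise a known technique; see [3], where the weights form an eigenvector. An eigenvector may be concentrated on very few users. The main step in Theorem 5 is to construct, for every placement, weights that are bounded, have constant mean, and grow by a constant additive amount. Corollary 6 uses the sprinkling argument of [1]. The analogy with gerrymandering was used for a different network process in [14].

## 2 Diffusion with Arbitrary Opinions

The network is a strongly connected directed graph $G=(V,E)$ with $n$ users and no loops. An edge $(u,v)$ means that $v$ follows $u$. User $u$ has $d_u\ge\lambda+\delta$ followers, and $\Delta=\max_u d_u$. We call $G$ undirected if every edge is reciprocated.

Let $P(u,v)=1/d_u$ for $(u,v)\in E$, and $P(u,v)=0$ otherwise. Then $P(u,A):=\sum_{v\in A}P(u,v)$ is the fraction of $u$'s followers that lie in $A$. Let $\pi$ be the stationary distribution of $P$. For $f\colon V\to\mathbb R$ we write $f(A)=\sum_{u\in A}f(u)$ and $\langle f\rangle=\sum_u\pi(u)f(u)$. Products of functions are pointwise, and $\operatorname{Var}$ and $\operatorname{Cov}$ refer to $\pi$. Note that $\langle Pf\rangle=\langle f\rangle$.

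Let $\rho$ and $\nu$ be the smallest non-negative numbers such that, for all $f$,

$$\operatorname{Cov}(f,Pf)\le\rho\operatorname{Var}f,\qquad \operatorname{Var}(Pf)\le\nu^2\operatorname{Var}f.$$

Connectivity gives $\rho<1$, and the absence of loops gives $\nu>0$. For undirected $G$, $\rho$ is the second largest eigenvalue of $P$ (or $0$ if that is negative), and $\nu$ is the largest absolute value of a non-trivial eigenvalue.

**Definition 1 (Placement, popularity & homophily).** *A placement is an arbitrary set $L\subseteq V$ of supporters. Its popularity is $p=\pi(L)$. Its homophily is $\theta=\operatorname{Cov}(\mathbf 1_L,P\mathbf 1_L)/\operatorname{Var}\mathbf 1_L$, with $\theta=0$ if $p\in\{0,1\}$.*

We always have $-1\le\theta\le\rho$. On undirected graphs, $\theta$ is Newman's assortativity coefficient [13]. The *rate* of user $u$ is $m(u)=\lambda$ if $u\in L$, and $m(u)=\delta$ otherwise. We recall the two algorithms of [8].

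**DB-RIPOSTE Algorithm:** When $u$ first receives the item, she reposts it to all her followers with probability $m(u)/d_u$.

**RIPOSTE Algorithm:** Informed users act one at a time, in any order. User $u$ reposts with probability $m(u)/s$, where $s\le d_u$ is an upper bound on the number of her uninformed followers. There are two exceptions: nothing happens if $s=0$, and a supporter with $0<s<\lambda+\delta$ uses the probability $1-\frac{\delta(s-\delta)}{\lambda s}\le\lambda/s$. We call the algorithm *exact* if $s$ is always the true number.

The *audience* is the set of users who eventually receive the item, including the set $S$ of sources. By *$\sigma$ random sources* we mean that each user $u$ belongs to $S$ independently with probability $\sigma\pi(u)$, where $\sigma\le1/\max_u\pi(u)$.

### 2.1 Privacy

Both algorithms are $\varepsilon$-differentially private for $\varepsilon=\ln(\lambda/\delta)$, whatever the opinions are [8, Theorem 2]. This parameter also controls the slope of our curve.

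**Definition 2 (Threshold curve).** *For $x<1$, let $p^*(x)=p^*(1-\lambda x)/(1-x)$, where $p^*=(1-\delta)/(\lambda-\delta)$.*

The curve is decreasing, equals $p^*$ at $x=0$, and vanishes at $x=1/\lambda$. Since $\lambda-1=(1-p^*)(\lambda-\delta)$ and $\delta<1<\lambda$,

$$p^*-p^*(x)=p^*(1-p^*)(\lambda-\delta)\frac{x}{1-x},\qquad 1-e^{-\varepsilon}\le\lambda-\delta\le e^\varepsilon-1.\tag{1}$$

The curve enters our proofs through one identity. For $x<1/\lambda$, define

$$\kappa(x)=\Big\langle\frac{m}{1-xm}\Big\rangle,\qquad \Psi(x)=\Big\langle\frac{m-1}{1-xm}\Big\rangle=(1-x)\kappa(x)-1.$$

Substituting the two values of $m$ gives

$$\Psi(x)=\frac{(\lambda-\delta)(1-x)}{(1-x\lambda)(1-x\delta)}\,\big(p-p^*(x)\big).\tag{2}$$

### 2.2 Dissemination

We first bound how much a placement can help an item.

**Theorem 3 (Items that no placement can spread).** *For any network and any placement with $p<p^*(\rho)$, the expected audience of DB-RIPOSTE from $\sigma$ random sources has size at most*

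$$\frac{\sigma}{(1-\rho)(\lambda-\delta)(p^*(\rho)-p)}.$$

The proof is in the appendix. At $\rho=0$, this expression is the bound obtained in [8] for independent opinions.

The opposite direction needs an assumption on the network, as it does for independent opinions: a repost is wasted if the followers already have the item.

**Definition 4 (Sparse network).** *$G$ is $(\eta,K)$-sparse if $\sum_{u\in A}P(u,A)\le\eta|A|$ for every set $A$ of at most $K$ users.*

A network with uniform $\pi$ is $(\rho+\alpha,\alpha n)$-sparse for every $\alpha$. Sparsity does not force $\rho$ to be small, however, because it permits large communities (see Sect. 3).

**Theorem 5 (Items that spread).** *For all $\lambda$, $\delta$ and $\gamma>0$, there are $\eta,c>0$ with the following property. Let $G$ be $(\eta,K)$-sparse, and consider any placement such that either*

*(a) $G$ is undirected, and $p\ge p^*(x)+\gamma$ for some $x\le\theta$ with $x<1/\lambda$; or*

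*(b) $\nu\le1/\lambda-\gamma$ and $p\ge p^*(-\nu)+\gamma$.*

*Then from $\sigma$ random sources, DB-RIPOSTE and RIPOSTE each reach more than $K$ users with probability at least $1-e^{-c\sigma/\Delta}$.*

For $K=\alpha n$, the item reaches a constant fraction of the network. In case (a) we may always take $x=-1$, so no placement can suppress an item with $p\ge p^*(1+\lambda)/2+\gamma$, however small the spectral gap is. When there is a gap, a local condition already gives linear spread, as we prove in the appendix.

**Corollary 6 (Large girth).** *Fix $\lambda,\delta,\gamma$ and $\rho_0<1$. There is a $d_0$, and for each $\Delta$ there are $g_0,c>0$, such that the following holds. Suppose condition (a) holds, all degrees lie in $[d_0,\Delta]$, the girth is at least $g_0$, and $\rho\le\rho_0$. Then from $\sigma$ random sources, both algorithms reach $cn$ users with probability at least $1-e^{-c\sigma}-o(1)$ as $n\to\infty$.*

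Combining Theorem 3, Theorem 5(a) with $x=-1$, and (1), we can express the adversary's power in terms of privacy.

**Corollary 7 (Privacy limits gerrymandering).** *Fix $\lambda,\delta,\gamma$, and let $G$ be undirected and $(\eta,\alpha n)$-sparse, with $\eta,c$ as in Theorem 5. For every placement, DB-RIPOSTE from $\sigma$ random sources*

- *reaches $O(\sigma/(1-\rho))$ users in expectation, if $p\le p^*-\frac{e^\varepsilon-1}{4}\cdot\frac{\rho}{1-\rho}-\gamma$;*
- *reaches more than $\alpha n$ users with probability at least $1-e^{-c\sigma/\Delta}$, if $p\ge p^*+\frac{e^\varepsilon-1}{8}+\gamma$.*

Intuitively, when all rates are within about $\varepsilon$ of $1$, a cascade needs at least about $1/\varepsilon$ generations to change its expected size substantially. It forgets its position after about $1/(1-\rho)$ generations. A sufficiently private cascade thus leaves a favourable region before it can profit from it.

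The proof of Theorem 5 tracks a weighted count of the users who have yet to act. We state the probabilistic part separately, since we use it again in Sect. 3.

Consider a process that starts with an informed set $S$. Informed users act one at a time, each exactly once, until none is left. Every user $u$ receives a weight $f(u)\ge0$ on being informed. Let $u_t$ be the user acting at step $t$, let $X_t$ be the total weight of the users she newly informs, and let $T$ be the number of steps. Write $\mathbf E_t$ for expectation given the history up to and including the choice of $u_t$.

**Lemma 8.** *Let $\tau,B>0$. Suppose that $\mathbf E_t[X_t]\ge f(u_t)+\tau-\ell_t$ and $\mathbf E_t[X_t^2]\le B$ at every step, where $\sum_{t\le T}\ell_t\le\tau T/2$ whenever $T\le K$. Then $\Pr(T\le K)\le e^{-\tau f(S)/B}$.*

*Proof.* Let $\zeta=\tau/B$. As $X_t\ge0$,

$$\mathbf E_t[e^{-\zeta X_t}]\le1-\zeta\mathbf E_t[X_t]+\zeta^2B/2\le e^{-\zeta(\mathbf E_t[X_t]-\tau/2)}.$$

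Hence $Z_t=\exp\big(\zeta\sum_{i\le t}(\mathbf E_i[X_i]-X_i-\tau/2)\big)$ is a supermartingale, and $\mathbf E[Z_T]\le1$ because $T\le n$. Every informed user acts, so $\sum_{t\le T}X_t=\sum_{t\le T}f(u_t)-f(S)$. If $T\le K$, the hypotheses therefore give $Z_T\ge e^{\zeta f(S)}$. The claim follows from Markov's inequality. $\square$

Call $f\colon V\to[0,1]$ a *$\tau$-certificate* if

$$m(u)\,(Pf)(u)\ge f(u)+\tau\qquad\text{whenever }f(u)>0.$$

**Lemma 9.** *Let the rates be arbitrary numbers in $(0,\lambda]$, let $f$ be a $\tau$-certificate with $0<\tau\le1$, and let $G$ be $(\tau/(2\lambda),K)$-sparse. The probability that DB-RIPOSTE reaches at most $K$ users is at most $e^{-\tau f(S)/(\lambda\Delta)}$ from a fixed set $S$, and at most $e^{-\tau\langle f\rangle\sigma/(2\lambda\Delta)}$ from $\sigma$ random sources.*

*Proof.* Ignore all users with $f=0$, which can only shrink the audience. Let $A_t$ be the set of remaining users informed before step $t$. Since $f\le1$,

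$$\mathbf E_t[X_t]\ge m(u_t)\big((Pf)(u_t)-P(u_t,A_t)\big)\ge f(u_t)+\tau-\lambda P(u_t,A_t).$$

Also, $\mathbf E_t[X_t^2]\le(\lambda/d_{u_t})\,d_{u_t}^2\le\lambda\Delta$. If the final set $A$ has size $T\le K$, then

$$\sum_t\lambda P(u_t,A_t)\le\lambda\sum_{u\in A}P(u,A)\le\tau T/2.$$

Lemma 8 gives the first bound. For the second, put $\zeta=\tau/(\lambda\Delta)\le1$ and average over $S$:

$$\mathbf E[e^{-\zeta f(S)}]=\prod_u\big(1-\sigma\pi(u)(1-e^{-\zeta f(u)})\big)\le e^{-\zeta\sigma\langle f\rangle/2}.\qquad\square$$

**Proof of Theorem 5.** The reposting probabilities of RIPOSTE decrease with $s$. So, as observed in [8], giving each user one uniform random number couples the two algorithms so that the audience of RIPOSTE contains that of DB-RIPOSTE. By Lemma 9, it remains to find a $\tau$-certificate $f$ such that $\tau$ and $\langle f\rangle$ are bounded below in terms of $\lambda,\delta,\gamma$.

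*Case (a).* Consider the quadratic form $Q(g)=\langle g\,Pg\rangle-\langle g^2/m\rangle$ and the function

$$g=\frac{1-x\lambda}{\lambda}\cdot\frac{m}{1-xm},$$

which takes values in $(0,1]$. As $g$ is an affine function of $\mathbf 1_L$, we have $\operatorname{Cov}(g,Pg)=\theta\operatorname{Var}g\ge x\operatorname{Var}g$. Therefore

$$Q(g)\ge(1-x)\langle g\rangle^2-\Big\langle g^2\,\frac{1-xm}{m}\Big\rangle=\Big(\frac{1-x\lambda}{\lambda}\Big)^2\kappa(x)\Psi(x).\tag{3}$$

We now apply (2), together with the bounds $\kappa(x)\ge p\lambda/(1-x\lambda)$, $p\ge\gamma$, and $(1-x)/(1-x\delta)\ge1-1/\lambda$. This yields

$$Q(g)\ge b:=\gamma^2(\lambda-\delta)(\lambda-1)/\lambda^2.$$

Let $f$ maximize $Q(f)-\frac b2\langle f\rangle$ over $[0,1]^V$. Comparison with $g$ shows that the maximum is at least $b/2$. Hence $\langle f\rangle\ge\langle f\,Pf\rangle\ge Q(f)\ge b/2$.

If $f(u)>0$, the partial derivative of the objective in $f(u)$ is non-negative. Since $G$ is undirected, $\pi(u)P(u,v)=\pi(v)P(v,u)$, and this derivative equals

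$$\pi(u)\Big(2(Pf)(u)-\frac{2f(u)}{m(u)}-\frac b2\Big).$$

Thus $f$ is a $(\delta b/4)$-certificate.

*Case (b).* Without symmetry we use a fixed point instead. Let $b=(\lambda-\delta)\gamma/2$ and $a=b\gamma/\lambda<1$. From (2) and $\nu\lambda<1$ we get $\Psi(-\nu)\ge b$.

Let $\mathcal C=\{f\in[0,1]^V:\langle f\rangle=a\}$, a compact convex set. The nearest-point projection onto $\mathcal C$ in $L^2(\pi)$ is continuous. By the Lagrange conditions, it maps a function $g$ to $[g-\tau]_0^1$ for some real $\tau$, where $[\cdot]_0^1$ denotes truncation to $[0,1]$. Apply Brouwer's theorem to the map that sends $f$ to the projection of $m\,Pf$. We obtain $f\in\mathcal C$ and $\tau\in\mathbb R$ with

$$f=[my-\tau]_0^1,\qquad\text{where } y:=Pf.$$

Wherever $f>0$ we have $f\le my-\tau$. So it suffices to show that $\tau>ab/2$.

Truncation is 1-Lipschitz, and hence does not increase variance. Therefore $\operatorname{Var}y\le\nu^2\operatorname{Var}f\le\nu^2\operatorname{Var}(my)$. We have $\langle y\rangle=a$, and with $z:=\langle my\rangle/a\in[\delta,\lambda]$ the last inequality reads

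$$\langle(1-\nu^2m^2)\,y^2\rangle\le(1-\nu^2z^2)\,a^2.\tag{4}$$

This has two consequences. First, $1-\nu^2m^2\ge1-\nu\lambda\ge\lambda\gamma$, so

$$\langle m^2y^2\rangle\le\lambda a^2/\gamma=ab.\tag{5}$$

Second, by the Cauchy–Schwarz inequality and (4),

$$(1-\nu z)^2a^2=\langle(1-\nu m)y\rangle^2\le(1-\nu^2z^2)\,a^2\,\Big\langle\frac{1-\nu m}{1+\nu m}\Big\rangle.$$

That is, $\frac{1-\nu z}{1+\nu z}\le\big\langle\frac{1-\nu m}{1+\nu m}\big\rangle$. By the identity

$$\frac{1-\nu}{1+\nu}-\frac{1-\nu t}{1+\nu t}=\frac{2\nu}{1+\nu}\cdot\frac{t-1}{1+\nu t},$$

this is equivalent to $\frac{z-1}{1+\nu z}\ge\Psi(-\nu)$. Hence $z\ge1+b$.

Now suppose that $\tau\le ab/2$. Since $\min\{t,1\}\ge t-t^2/4$ for all $t$,

$$f\ge\min\{my,1\}-ab/2\ge my-(my)^2/4-ab/2.$$

Taking means and using (5) gives $a\ge(1+b)a-ab/4-ab/2>a$, a contradiction. $\square$

### 2.3 One User, One Vote

In an undirected network, $\pi(u)$ is proportional to $d_u$, so DB-RIPOSTE gives more weight to users of high degree. An adversary who counts heads could exploit this. It can be corrected if a lower bound $d_{\min}$ on the degrees is known.

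**Balanced Algorithm:** Run DB-RIPOSTE with $m(u)$ replaced by $1+\frac{d_{\min}}{d_u}(m(u)-1)$.

**Theorem 10 (Head count).** *Let $G$ be undirected with average degree $\mu$, and let $\bar p=|L|/n$. The balanced algorithm is $\varepsilon$-differentially private. It satisfies Theorem 3 with $\bar p$ in place of $p$ and the bound multiplied by $\mu/d_{\min}$. If $\bar p\ge p^*(-1)+\gamma$ and $G$ is $(\eta,K)$-sparse, it satisfies the conclusion of Theorem 5, with $\eta$ and $c$ depending also on $\mu/d_{\min}$.*

The proof, by convexity, is in the appendix.

## 3 Extremal Networks

We now describe what an adversary can achieve. Both constructions are given in the appendix.

**Theorem 11 (The curve is attained).** *Let $p\in(0,1)$ and $x\ne0$ be rational, with $-\min\{\frac p{1-p},\frac{1-p}p\}\le x<1$. For every sufficiently small $\eta>0$, there are $d,\alpha>0$ and arbitrarily large undirected $d$-regular $(\eta,\alpha n)$-sparse networks with the following properties. We have $\nu=|x|$; also $\rho=x$ if $x>0$, and $\rho\le\eta$ if $x<0$. There is a placement of popularity $p$ and homophily $x$ for which DB-RIPOSTE*

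- *reaches $O(|S|)$ users in expectation from every set $S$, if $p<p^*(x)$;*
- *reaches more than $\alpha n$ users with probability $1-e^{-\Omega(\sigma/d)}$ from $\sigma$ random sources, if $p>p^*(x)$.*

Taking $x=\rho$ shows that the threshold in Theorem 3 is best possible. Taking $x=-\nu$ shows the same for Theorem 5(b), in the range $\nu<p^*(1+\lambda\nu)\le1$.

The theorem also gives the value $1/7$ quoted in the introduction. Let $\lambda=3$ and $\delta=3/4$. Every placement has $\theta\ge-p/(1-p)$, because $\langle\mathbf 1_L\,P\mathbf 1_L\rangle\ge0$. At $x=-p/(1-p)$ we have $p^*(x)=(1+2p)/9$, which is below $p$ precisely when $p>1/7$. So on sufficiently sparse undirected networks, no placement stops an item whose popularity exceeds $1/7$ by a constant. Every rational $p\in(0,1/7)$ is stopped by some network and placement.

Exact RIPOSTE behaves differently. It stops counting links inside a group once the group is informed, so closely knit groups carry less weight in the outcome. An adversary can use this by packing the opponents into cliques.

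**Theorem 12 (Exact RIPOSTE can be gerrymandered at every privacy level).** *Fix $p^*\in(0,1)$ and a rational $p\in(0,1)$ with*

$$\frac p{1-p}>\frac34\cdot\frac{p^*}{1-p^*}.$$

*For all $\lambda,\delta$ with threshold $p^*$, there are $d,\alpha,c>0$ and arbitrarily large undirected $d$-regular networks with $\rho\le2/3$, each having a placement of popularity $p$ with the following property. From any set $S$ and in any order, exact RIPOSTE reaches more than $\alpha n$ users with probability at least $1-e^{-c|S|/d}$.*

For $p^*=1/9$, any rational $p>3/35$ suffices, however small $\varepsilon$ is. In contrast, if $p<p^*$ and $\varepsilon$ is small enough, then $p<p^*(2/3)=p^*(3-2\lambda)$. By Theorem 3, DB-RIPOSTE from random sources then dies out on the same networks.

## 4 Conclusion

We have bounded how far the placement of supporters can move the threshold of DB-RIPOSTE from random sources. The worst downward shift is determined exactly by the spectral gap and the algorithm's parameters. On sufficiently sparse undirected networks, the upward shift is bounded in terms of the privacy parameter alone. Both shifts vanish as privacy becomes stronger, so the randomness that protects individual users also protects the collective outcome. We have not determined the worst-case threshold of exact RIPOSTE, nor the worst upward shift on directed networks with $\lambda\nu\ge1$.

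## APPENDIX

## A Omitted Proofs

### A.1 Proof of Theorem 3

Let $M(u,v)=m(u)P(u,v)$. A user is informed only if some path leads to her from $S$ on which all earlier users repost. For a given path, the probability of this is the product of the entries of $M$ along it. Summing over all walks, the expected audience of a fixed $S$ has size at most $h(S)$, where $h=\sum_{k\ge0}M^k\mathbf 1$. For random sources the bound is $\sigma\langle h\rangle$.

The hypothesis gives $\rho<1/\lambda$ and, by (2), $\Psi(\rho)<0$. Write $\kappa=\kappa(\rho)$, so that $1+\rho\kappa-\kappa=-\Psi(\rho)>0$. We claim that if $y>0$ and $w=my$ satisfy $\operatorname{Cov}(w,y)\le\rho\operatorname{Var}w$, then

$$(1+\rho\kappa)\langle w\rangle\le\kappa\langle y\rangle.\tag{6}$$

Indeed, the assumption rearranges to $\langle w^2(1-\rho m)/m\rangle\le\langle w\rangle(\langle y\rangle-\rho\langle w\rangle)$. By the Cauchy–Schwarz inequality, the left side is at least $\langle w\rangle^2/\kappa$, and (6) follows.

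Let $r$ be the spectral radius of $M$, with Perron vector $v>0$, and suppose $r\ge1$. For $y=Pv$ and $w=rv$,

$$\operatorname{Cov}(w,y)\le r\rho\operatorname{Var}v\le\rho\operatorname{Var}w.$$

Then (6) gives $r(1+\rho\kappa)\le\kappa$, a contradiction. So $r<1$, and $h$ is finite with $h=1+m\,Ph$.

Now take $y=Ph$ and $w=h-1$. We have $\operatorname{Cov}(w,y)=\operatorname{Cov}(h,Ph)\le\rho\operatorname{Var}w$, so (6) gives $(1+\rho\kappa)(\langle h\rangle-1)\le\kappa\langle h\rangle$. Since $1+\rho\kappa=\langle1/(1-\rho m)\rangle\le1/(1-\rho\lambda)$,

$$\langle h\rangle\le\frac{1}{(1-\rho\lambda)\,|\Psi(\rho)|}.\tag{7}$$

The theorem follows from (2) and $1-\rho\delta\le1$. Note that (7) holds for arbitrary rates in $[\delta,\lambda]$, provided $\rho\lambda<1$ and $\Psi(\rho)<0$. $\square$

### A.2 Proof of Corollary 6

It suffices to consider DB-RIPOSTE. Flip all coins in advance, call a user *open* if she would repost, and call a connected component of open users a *cluster*. Let $f$ be the $\tau$-certificate from case (a), and let $\xi=\tau/(2\lambda)$. We open users in two independent rounds, with probabilities $(1-\xi)m(u)/d_u$ and $\xi\delta/\Delta$. These sum to at most $m(u)/d_u$. The positive constants $c_1,c_2,c_3$ below do not depend on $g_0$.

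*First round.* For the rates $(1-\xi)m$, the function $f$ is a $(\tau/2)$-certificate. Any set of fewer than $g_0$ users spans a forest, so $G$ is $(2/d_0,g_0-1)$-sparse. Take $d_0\ge8\lambda/\tau$. By Lemma 9, a single source $u$ reaches at least $g_0$ users with probability at least $\tau f(u)/(4\lambda\Delta)$. In that event, $u$ lies in a cluster of at least $g_0/(\Delta+1)$ users. Call such clusters *large*.

Since $\pi(u)\le\Delta/n$, the expected number of users in large clusters is at least $2c_1n$. Whether $u$ is such a user depends only on the coins within distance $g_0$ of $u$, so the variance is $O(n)$. Hence there are at least $c_1n$ such users with probability $1-o(1)$.

*Second round.* If no cluster has $c_1n/3$ users after this round, then the large clusters of the first round split into two families, each with at least $c_1n/3$ users, that are joined by no open path. Fix such a split.

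By the definition of $\rho$, every set $A$ satisfies

$$\sum_{u\in A}\pi(u)P(u,V\setminus A)\ge(1-\rho_0)\pi(A)(1-\pi(A)).$$

As degrees are bounded, every vertex set separating the two families therefore has at least $c_2n$ users. By Menger's theorem, the families are joined by $c_2n$ vertex-disjoint paths, and at least half of these have at most $2/c_2$ users. The probability that the second round opens none of them entirely is at most $e^{-c_3n}$.

There are at most $2^{n(\Delta+1)/g_0}$ splits. So for large $g_0$, a cluster of $c_1n/3$ users exists with probability $1-o(1)$. Since $\pi(u)\ge1/(\Delta n)$, the sources miss it with probability at most $e^{-c_1\sigma/(3\Delta)}$. $\square$

### A.3 Proof of Theorem 10

Both reposting probabilities of user $u$ lie in $[\delta/d_u,\lambda/d_u]$, so privacy is inherited from DB-RIPOSTE.

Let $m'$ denote the balanced rates, and let $\psi_x(t)=(t-1)/(1-xt)$. On $[\delta,\lambda]$, this function is convex for $0\le x<1/\lambda$ and concave for $x\le0$, and it vanishes at $t=1$. So for $0\le x<1/\lambda$ we have $\psi_x(m'(u))\le\frac{d_{\min}}{d_u}\psi_x(m(u))$. As $\pi(u)=d_u/(n\mu)$,

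$$\langle\psi_x(m')\rangle\le\frac{d_{\min}}{\mu}\cdot\frac1n\sum_u\psi_x(m(u)).$$

For $x\le0$ the inequality is reversed. The average on the right equals the right side of (2) with $\bar p$ in place of $p$.

Taking $x=\rho$ and applying (7) gives the bound on the audience. For the last claim, take $x=-1$. Every function satisfies $\operatorname{Cov}(g,Pg)\ge-\operatorname{Var}g$, so (3) holds for the rates $m'$. For these rates, $\kappa(-1)\ge1/2$ and

$$\Psi(-1)\ge\frac{d_{\min}}{\mu}\cdot\frac{(\lambda-\delta)\gamma}{1+\lambda}.$$

Thus $Q(g)$ is bounded below by a positive constant, and the rest of case (a) applies unchanged. $\square$

### A.4 Proof of Theorem 11

Both constructions use the following lemma.

**Lemma 13.** *Let $W$ be a symmetric $N\times N$ matrix of non-negative integers with positive row sums, and let $\eta>0$. There is an $\alpha>0$ such that, for all large even $k$ and all $n'$ large in terms of $k$, there is an undirected graph $H$ on $N$ blocks of $n'$ users with these properties:*

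1. *Each user in block $i$ has exactly $kW_{ij}$ neighbours in block $j$.*
2. *$H$ is $(\eta,\alpha n)$-sparse, where $n=Nn'$.*
3. *The walk matrix of $H$ has norm at most $\eta$ on the functions that sum to zero on every block.*

*Proof.* By Friedman's theorem [7], for every even $D\ge4$ and all large $n'$, there is a simple $D$-regular graph on $n'$ vertices whose non-trivial eigenvalues are at most $3\sqrt D$ in absolute value. Use the adjacency matrix of such a graph, with $D=kW_{ij}$, as blocks $(i,j)$ and $(j,i)$ of the adjacency matrix of $H$. If $W_{ij}=0$, use the zero matrix. This gives property 1.

The resulting matrix is $kW\otimes J+R$, where all entries of $J$ equal $1/n'$, and $\|R\|\le3N\sqrt{kw}$ for $w=\max_{i,j}W_{ij}$. All degrees are at least $k$. So the norm in property 3 is at most $3N\sqrt{w/k}$, and for every set $A$,

$$\sum_{u\in A}P(u,A)\le\big(w|A|/n'+3N\sqrt{w/k}\big)|A|.$$

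Take $\alpha=\eta/(2wN)$, and $k$ so large that $3N\sqrt{w/k}\le\eta/2$. $\square$

Choose $N$ so that $pN$ is an integer, and let $L$ consist of $pN$ blocks. Let $W_{ij}$ be proportional to

- $1-x+x/p$, if both blocks lie in $L$;
- $1-x+x/(1-p)$, if neither does;
- $1-x$, otherwise.

These numbers are non-negative and rational, and they sum to $N$ in every row. Apply Lemma 13 with $\eta\le|x|$. The resulting graph is regular.

On functions that are constant on blocks, the walk has the simple eigenvalue $1$, the eigenvalue $x$ with eigenvector $\mathbf 1_L-p$, and otherwise the eigenvalue $0$. Together with property 3, this gives connectivity and the stated values of $\theta$, $\rho$ and $\nu$.

If $p>p^*(x)$, then $p>p^*(x')$ for some $x'\le x$ with $x'<1/\lambda$. So Theorem 5(a) applies once $\eta$ is small enough.

If $p<p^*(x)$, then $x<1/\lambda$ and $\Psi(x)<0$. The positive function $g=m/(1-xm)$ is affine in $\mathbf 1_L$, so $Pg=xg+(1-x)\kappa(x)$. With $M$ and $h$ as in A.1,

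$$Mg=g+\Psi(x)\,m\le g-\delta|\Psi(x)|.$$

Iterating gives $h\le g/(\delta|\Psi(x)|)$, and hence $h(S)=O(|S|)$. $\square$

### A.5 Proof of Theorem 12

Let

$$q=\frac{2p}{1+p},\qquad\delta'=\frac{\delta(1+\delta)}2,\qquad z=q\lambda+(1-q)\delta'.$$

We have $1-\delta'=(1-\delta)(2+\delta)/2<\frac32(1-\delta)$ and $p^*/(1-p^*)=(1-\delta)/(\lambda-1)$. So the hypothesis gives

$$(1+p)(z-1)=2p(\lambda-1)-(1-p)(1-\delta')>0.$$

Put $\tau=\delta(z-1)/2$ and $\eta=\tau/(6\lambda^2)$. Then $\tau\le\lambda/2$ and $\eta<1/3$.

*The network.* Let $L$ consist of $pN$ of the $N$ blocks. Apply Lemma 13 with $W_{ij}=a_ia_j$, where $a_i=2$ for blocks in $L$ and $a_i=1$ for the others. In the resulting graph $H$, non-supporters have degree $D=kN(1+p)$ and supporters have degree $2D$. Every user has a fraction $q$ of her $H$-neighbours in $L$. We take $D\ge2(\lambda+\delta)$, and let $n'$ be a large multiple of $D+1$.

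The Hajnal–Szemerédi theorem [10] states that a graph of maximum degree below $r$ has a proper $r$-colouring whose classes differ in size by at most one. Hence we can partition the non-supporters into independent sets of $H$ of size $D+1$. Turn each set into a clique. This gives a regular graph $G$ of degree $d=2D$.

Since $W$ has rank one, $\rho(H)\le\eta$. Summing over undirected edges, we get for every function $g$

$$\sum_{uv\in G}(g(u)-g(v))^2\ge\sum_{uv\in H}(g(u)-g(v))^2\ge(1-\eta)D\min_{t\in\mathbb R}\sum_u(g(u)-t)^2.$$

Thus $1-\rho(G)\ge(1-\eta)/2\ge1/3$.

*The cascade.* We apply Lemma 8 with the following weights. A supporter has weight $\lambda$. A non-supporter has weight $\delta$ if she is informed by a repost from her own clique, and $\delta'$ otherwise. Let $\varphi_t$ be the fraction of the $H$-neighbours of $u_t$ that are already informed. We claim that

$$\mathbf E_t[X_t]\ge f(u_t)+\tau-3\lambda^2\varphi_t.\tag{8}$$

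If $\varphi_t>1/2$, the right side is negative and there is nothing to prove. Otherwise $s\ge D/2\ge\lambda+\delta$. Then $\mathbf E_t[X_t]$ equals $m(u_t)$ times the average weight that a repost would give to the uninformed followers of $u_t$. Her uninformed $H$-neighbours would receive a total weight of at least $(z-\lambda\varphi_t)\deg_H(u_t)$. There are two cases.

- If $f(u_t)$ is $\lambda$ or $\delta$, then $f(u_t)=m(u_t)$, and all uninformed followers of $u_t$ are $H$-neighbours. So $\mathbf E_t[X_t]\ge f(u_t)(z-\lambda\varphi_t)$, which implies (8).
- If $f(u_t)=\delta'$, let $j\le D$ be the number of uninformed members of her clique. Then $s\le j+D$, and since $\delta<z$,
$$\mathbf E_t[X_t]\ge\delta\cdot\frac{j\delta+D(z-\lambda\varphi_t)}{j+D}\ge\delta\Big(\frac{\delta+z}2-\lambda\varphi_t\Big)=\delta'+\tau-\delta\lambda\varphi_t.$$

This proves (8). If $T\le\alpha n$, the sparsity of $H$ gives $\sum_{t\le T}3\lambda^2\varphi_t\le3\lambda^2\eta T=\tau T/2$. Finally, $X_t=0$ if $s=0$, and otherwise $\mathbf E_t[X_t^2]\le(\lambda/s)(\lambda s)^2\le\lambda^3d$. Since $f(S)\ge\delta'|S|$, Lemma 8 gives the theorem with $c=\tau\delta'/\lambda^3$. $\square$
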